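\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Direct Proof that the Small $C$ Support Vector Machine\\ is a Cropped Mean Difference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{support vector machine} (SVM) reduces to a possibly cropped \textit{mean difference} classifier when its cost parameter $C$ is small. Carmichael and Marron proved this for $C<2/(\max(n_+,n_-)D^2)$, where $n_\pm$ are the class sizes and $D$ is the largest distance between points of opposite classes. We give a shorter proof. The threshold is obtained straight from the SVM objective, by shrinking the decision function towards its maximum over the larger class. This takes a few lines and uses no duality, convex hulls or margin geometry. It also replaces $\max(n_+,n_-)$ by $\min(n_+,n_-)$, which is best possible. Finally, we give equally short proofs of the companion theorems on large $C$ and on the \textit{maximal data piling} direction.
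\end{abstract}

\section{Introduction}

The \textit{support vector machine} (SVM) is defined by an optimization problem, but at the two ends of its tuning range it agrees with much more explicit classifiers. \citet{cm}, cited below as CM, make this precise for two class data. Their main theorem on tuning (CM, Theorem 15) gives an explicit threshold for the cost parameter $C$ below which the whole smaller class violates the margin. The SVM direction is then the \textit{mean difference} (MD) if the classes are balanced, and a cropped MD if they are not.

CM reach the threshold through a chain of four results. They show that passing to convex hulls preserves the two class diameter, and combine this with the Karush-Kuhn-Tucker (KKT) conditions to bound the normal vector. They convert that bound into one for the margin width. They then argue geometrically that a wide margin swallows one class, and return to the KKT conditions to decide which one.

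This paper replaces the chain by one observation. Shrinking the decision function towards its maximum over the larger (positive) class costs that class nothing, so only the smaller class can resist the shrinkage. The resulting proof (Theorem \ref{thm:small}, Section \ref{ss:small}) needs no lemmas and gives the optimal threshold. The KKT weights appear only at the end, because the cropped MD formula is written in terms of them.

We also reprove the other three theorems in the body of CM, none of which turns out to need the KKT conditions. A similar perturbation handles large $C$ (Theorem \ref{thm:large}). The two theorems on the \textit{maximal data piling} (MDP) direction, which rest on a long appendix in CM, take one paragraph each (Theorems \ref{thm:affine} and \ref{thm:hard}). The proof of Theorem \ref{thm:small} is independent of all of these.

\subsection{Motivating Example}\label{ss:example}

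On the real line, place $n_-$ negative points at $0$ and $n_+\ge n_-$ positive points at $D>0$. Consider the decision functions $f(x)=1-w(D-x)$ with $0\le w\le 2/D$, which pivot about the positive class. The positive points incur no loss, however many of them there are. The SVM objective is
$$\tfrac12w^2+n_-C(2-wD),$$
which is smallest at $w=\min(n_-CD,\,2/D)$. For this slope the negative points violate the margin exactly when $n_-CD^2<2$. Our proof applies the same pivot to arbitrary data and shows that this example is the worst case.

\subsection{Related Literature}

The closest work is CM. We keep their overall plan, which is to bound the normal vector, deduce that one class violates the margin, and read off the weights. The last step is the same substitution as theirs. The simplification is in the first two steps.

The SVM weights for sufficiently small $C$ were described earlier by \citet[Lemmas 1 and 2]{hastie}, without a threshold in terms of the diameter. \citet{keerthilin} show that the larger class takes over as $C\to0$. Both papers use the dual variables. For an SVM with no intercept, \citet{unhinged} obtain a centroid classifier under a regularization condition involving the radius of the data; cropping does not arise there. Comparing a regularized minimizer with a shrunken copy of itself is a standard device. What we add is the choice of the constant to shrink towards.

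The nearest point description of hard margin SVM (Lemma \ref{lem:nearest}) is classical \citep{bennett,keerthi}, and we include its short proof. The MDP direction and its basic geometry are due to \citet{ahn}. Our view of hard margin SVM and MDP as one problem, with inequality and equality constraints respectively, parallels the comparison of SVM with minimum norm interpolation by \citet[Lemma 1]{hsu}, who use duality and have no intercept.

\section{Setup and Notation}

The data are $\bx_1,\dots,\bx_n\in\R^d$ with labels $y_i=\pm1$. The two classes have index sets $I_+,I_-$ and sizes $n_+\ge n_-\ge1$. They are \textit{balanced} if $n_+=n_-$. A decision function has the form $f(\bx)=\bw\cdot\bx+b$. We write $\bv\propto\bw$ if $\bv$ is a nonzero multiple of $\bw$.

A nonempty closed convex set $S$ has a unique shortest vector $\bs_0$. Differentiating $\|\bs_0+t(\bs-\bs_0)\|^2$ at $t=0$ shows that
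\begin{equation}\label{eq:shortest}
\bs_0\cdot\bs\ge\|\bs_0\|^2\quad\text{for all }\bs\in S.
\end{equation}

\subsection{Mean Difference and Convex Directions}

The MD vector is the difference of the class means, $\bw_{md}:=\bar\bx_+-\bar\bx_-$. Let
$$K:=\mathrm{conv}\{\bx_i-\bx_j : i\in I_+,\ j\in I_-\}
=\mathrm{conv}\{\bx_i\}_{i\in I_+}-\mathrm{conv}\{\bx_j\}_{j\in I_-}.$$
The set of \textit{convex directions} is $\mathcal C:=\{a\bs: a\neq0,\ \bs\in K\}$. The \textit{two class diameter} and the \textit{gap} are
$$D:=\max_{i\in I_+,\,j\in I_-}\|\bx_i-\bx_j\|,\qquad G:=\min_{\bs\in K}\|\bs\|.$$

\subsection{Maximal Data Piling Direction}

A vector $\bv$ gives \textit{complete data piling} if $\bv\cdot\bx_i$ takes one value on $I_+$ and a different single value on $I_-$. Let $P$ be the set of such vectors. The MDP direction is the one in $P$ along which the projected classes are farthest apart. If we scale $\bv\in P$ so that the first value exceeds the second by $2$, the projected classes are $2/\|\bv\|$ apart. Hence, when $P\ne\emptyset$, this direction is given by
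\begin{equation}\label{eq:mdp}
\bw_{mdp}:=\text{the shortest $\bv$ with }\ \bv\cdot(\bx_i-\bx_j)=2\ \text{ for all } i\in I_+,\ j\in I_-.
\end{equation}

\subsection{Support Vector Machine}

For separable data, hard margin SVM minimizes $\|\bw\|$ subject to $y_if(\bx_i)\ge1$ for all $i$. Eliminating the intercept gives
\begin{equation}\label{eq:hard}
\bw_{hm}=\text{the shortest $\bv$ with }\ \bv\cdot(\bx_i-\bx_j)\ge2\ \text{ for all } i\in I_+,\ j\in I_-.
\end{equation}

For arbitrary data, a soft margin SVM with cost $C>0$ is any minimizer of
\begin{equation}\label{eq:soft}
F(f):=\tfrac12\|\bw\|^2+C\sum_{i=1}^n\xi_i,\qquad \xi_i:=\max\bigl(0,\,1-y_if(\bx_i)\bigr).
\end{equation}
We call $\xi_i$ the \textit{slack} of $\bx_i$, and call $\bx_i$ a \textit{slack vector} if $\xi_i>0$.

\section{Hard Margin SVM and Data Piling}

We state the two companion results on data piling and then prove them. In this section we assume only that $P\neq\emptyset$, which implies separability. CM assume that $d\ge n-1$ and that the data are affinely independent. In that case some affine function takes the value $y_i$ at each $\bx_i$, so $P\ne\emptyset$.

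\subsection{Complete Data Piling Geometry}

Let $V$ be the linear subspace parallel to the affine hull of the data.

\begin{theorem}[CM, Theorem 4]\label{thm:affine}
The set $P\cap V$ consists of the nonzero multiples of $\bw_{mdp}$.
\end{theorem}

\begin{theorem}[CM, Theorem 6]\label{thm:hard}
We have $\bw_{hm}\propto\bw_{mdp}$ if and only if $P\cap\mathcal C\ne\emptyset$. When this happens, $P\cap\mathcal C$ consists of the nonzero multiples of $\bw_{hm}=\bw_{mdp}$.
\end{theorem}

\subsection{Proofs for Hard Margin SVM}

\begin{proof}[Proof of Theorem \ref{thm:affine}]
The differences $\bx_i-\bx_j$ with $i\in I_+$, $j\in I_-$ span $V$. So the solutions of the equations in \eqref{eq:mdp} form a translate of $V^\perp$. Such a translate meets $V$ in exactly one point, namely its shortest vector. Since $P$ consists of the nonzero multiples of these solutions, the theorem follows.
\end{proof}

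\begin{lemma}\label{lem:nearest}
If the data are separable and $\bz$ is the shortest vector of $K$, then $\bw_{hm}=2\bz/G^2$.
\end{lemma}

\begin{proof}
Averaging the constraints in \eqref{eq:hard} shows that every feasible $\bv$ has $\bv\cdot\bz\ge2$, so $G>0$ and $\|\bv\|\ge2/G$. The vector $2\bz/G^2$ has length $2/G$ and is feasible by \eqref{eq:shortest}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Since $\bw_{hm}\in\mathcal C$ and $\bw_{mdp}\in P$, their proportionality implies $P\cap\mathcal C\neq\emptyset$. Conversely, take any $\bv\in P\cap\mathcal C$, scaled to lie in $K$. The map $\bs\mapsto\bv\cdot\bs$ is constant on $K$, so $\bv\cdot\bz=\|\bv\|^2$ and
$$\|\bz-\bv\|^2=\|\bz\|^2-\|\bv\|^2\le0.$$
Thus $\bv=\bz\propto\bw_{hm}$. It follows that $\bw_{hm}\cdot\bs=\bw_{hm}\cdot\bz=2$ for all $\bs\in K$. The solution of \eqref{eq:hard} therefore satisfies the stronger constraints of \eqref{eq:mdp}, and so equals $\bw_{mdp}$.
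\end{proof}

\section{Soft Margin SVM for Small and Large $C$}

In this section the data are arbitrary and $f(\bx)=\bw\cdot\bx+b$ is any minimizer of \eqref{eq:soft}. The results come first, followed by the KKT conditions and the proofs. Let $\alpha_1,\dots,\alpha_n$ be any KKT weights for $f$ (Section \ref{ss:kkt}). The slack vectors and the \textit{margin vectors} of the positive class are indexed by
$$L_+:=\{i\in I_+:\xi_i>0\},\qquad M_+:=\{i\in I_+:\xi_i=0,\ \alpha_i>0\}.$$

\begin{theorem}[CM, Theorem 15, with the optimal threshold]\label{thm:small}\leavevmode
\begin{enumerate}
\item[(a)] If $n_-CD^2<2$, then the smaller class consists entirely of slack vectors. For balanced classes this holds for at least one of the two classes, which we then label negative.
\item[(b)] For any $C$, if the negative class consists entirely of slack vectors, then $\bw$ is the cropped mean difference
\begin{equation}\label{eq:cropped}
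\bw=\sum_{i\in M_+}\alpha_i\bx_i+C\sum_{i\in L_+}\bx_i-C\sum_{j\in I_-}\bx_j,
\qquad \sum_{i\in M_+}\alpha_i=C\,(n_--|L_+|).
\end{equation}
If in addition the classes are balanced, then $\bw=n_-C\,\bw_{md}$.
\end{enumerate}
\end{theorem}

CM assume $C<C_{\text{small}}:=2/(n_+D^2)$, which implies the hypothesis of (a). The convention for balanced classes is the one in their proof, and it cannot be avoided (Section \ref{ss:sharp}). They print the last factor in \eqref{eq:cropped} as $|L_+|-n_-$, which is a sign misprint.

The proof also shows when the separating hyperplane is pushed past the data, a behavior CM call \textit{margin bounce}.

\begin{corollary}\label{cor:bounce}
Let $n_+>n_-$. If $n_-CD^2<1$, then $f>0$ on the whole negative class. If $n_-CD^2<1/2$, then $f>0$ at every training point.
\end{corollary}

At the other end of the tuning range we recover hard margin SVM.

\begin{theorem}[CM, Theorem 18]\label{thm:large}
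If the data are separable and $C>2/G^2$, then $\bw=\bw_{hm}$.
\end{theorem}

\subsection{Soft Margin KKT Conditions}\label{ss:kkt}

\textit{KKT weights} for $f$ are numbers $\alpha_i\in[0,C]$ such that $\alpha_i=C$ when $y_if(\bx_i)<1$, $\alpha_i=0$ when $y_if(\bx_i)>1$, and
\begin{equation}\label{eq:kkt}
\bw=\sum_{i\in I_+}\alpha_i\bx_i-\sum_{j\in I_-}\alpha_j\bx_j,\qquad \sum_{i\in I_+}\alpha_i=\sum_{j\in I_-}\alpha_j.
\end{equation}
In particular slack vectors have nonzero weight, as CM's definition requires. A decision function has KKT weights if and only if it minimizes $F$. CM take this textbook fact as their starting point; Appendix A recalls a proof for completeness. In the next two subsections it is used only for part (b).

\subsection{Proofs for Small $C$ Regime}\label{ss:small}

\begin{proof}[Proof of Theorem \ref{thm:small}]
(a) Let $\bx_k$ maximize $f$ over the positive class. By Cauchy-Schwarz,
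\begin{equation}\label{eq:cs}
f(\bx_k)-f(\bx_j)\le D\|\bw\|\quad\text{for all } j\in I_-.
\end{equation}
For $0<t<1$, shrink $f$ to $f_t:=f+t\,(f(\bx_k)-f)$. This multiplies $\bw$ by $1-t$. It increases no slack in the positive class, and by \eqref{eq:cs} it increases each slack in the negative class by at most $tD\|\bw\|$. Hence
$$0\le F(f_t)-F(f)\le\bigl(-t+\tfrac12t^2\bigr)\|\bw\|^2+t\,n_-CD\|\bw\|.$$
Dividing by $t$ and letting $t\to0$ gives $\|\bw\|\le n_-CD$.

If $f(\bx_k)\ge1$, then \eqref{eq:cs} gives $f(\bx_j)\ge1-n_-CD^2>-1$ for all $j\in I_-$, so every negative point is a slack vector. If $f(\bx_k)<1$, then every positive point is a slack vector. In this second case, adding the constant $\delta=1-f(\bx_k)>0$ to $f$ gives $0\le F(f+\delta)-F(f)\le C\delta(n_--n_+)$, so the classes are balanced.

(b) The weights equal $C$ on $I_-\cup L_+$ and vanish on $I_+\setminus(L_+\cup M_+)$. Substituting this into \eqref{eq:kkt} gives \eqref{eq:cropped}. For balanced classes, the $n_-$ weights of the positive class are at most $C$ and sum to $n_-C$. So they all equal $C$, and $\bw=n_-C\,\bw_{md}$.
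\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bounce}]
Since $n_+>n_-$, the proof of (a) gives $f(\bx_k)\ge1$, and so $f(\bx)\ge1-n_-CD\|\bx-\bx_k\|$ for every $\bx$. The negative points lie within $D$ of $\bx_k$. By the triangle inequality the positive points lie within $2D$ of it.
\end{proof}

\subsection{Proof for Large $C$ Regime}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Let $g$ be the hard margin decision function. It has no slack, so $F(f)\le F(g)$ gives $\|\bw\|\le\|\bw_{hm}\|=2/G$, using Lemma \ref{lem:nearest}.

Suppose $\xi_p>0$ for some $p$, and put $h:=g+y_p$. Then $y_ih(\bx_i)\ge1+y_iy_p\ge0$ for all $i$, and $y_ph(\bx_p)\ge2$. So for small $t>0$, passing from $f$ to $f+th$ increases no slack and lowers $\xi_p$ by at least $2t$. Therefore
$$0\le F(f+th)-F(f)\le t\,\bw\cdot\bw_{hm}+\tfrac12t^2\|\bw_{hm}\|^2-2Ct.$$
Dividing by $t$ and letting $t\to0$ gives $2C\le\bw\cdot\bw_{hm}\le4/G^2$, a contradiction. Hence $f$ has no slack. Thus $\bw$ is feasible for \eqref{eq:hard} and no longer than $\bw_{hm}$, so $\bw=\bw_{hm}$.
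\end{proof}

\section{Discussion}

\subsection{Sharpness of the Small $C$ Theorem}\label{ss:sharp}

The threshold $2/(n_-D^2)$ is optimal for all $n_+\ge n_-$ and $D>0$. Take the data of Section \ref{ss:example} and any $C\ge2/(n_-D^2)$. Then $f(x)=2x/D-1$ has KKT weights equal to $2/(n_\pm D^2)$ on $I_\pm$. It is therefore an SVM solution, and it has no slack vectors.

For balanced classes, the class in Theorem \ref{thm:small}(a) cannot be named in advance, because the intercept is not unique. Indeed $\sum_i\xi_i\ge\sum_i(1-y_if(\bx_i))$, and the right side does not depend on $b$ when $n_+=n_-$. Equality holds exactly when
$$-1-\min_{j\in I_-}\bw\cdot\bx_j\ \le\ b\ \le\ 1-\max_{i\in I_+}\bw\cdot\bx_i.$$
Under the hypothesis of (a) this interval has length at least $2-n_-CD^2>0$, so it is the set of optimal intercepts. In its interior all $n$ points are slack vectors. At each endpoint one of the classes has a point with no slack.

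\subsection{Margin Bounce}

CM (Corollary 17) state that for unbalanced classes and $C<\frac12C_{\text{small}}$, all training points are assigned to the larger class. Corollary \ref{cor:bounce} confirms this for the points of the smaller class, and for all points when $n_+\ge2n_-$. Its proof also confirms the statement if $D$ is replaced by the diameter of the whole data set.

With the two class diameter, however, the statement can fail for a point of the larger class. On the real line, take six negative points at $0$, six positive points at $1$ and one positive point at $-1$. Then $D=1$ and $\frac12C_{\text{small}}=1/7$. For $1/8<C<1/7$, the function $f(x)=1+4C(x-1)$ is an SVM solution, with weight $5C/6$ on each point at $1$ and weight $C$ on the other points. It has $f(-1)=1-8C<0$.

\appendix
\section*{Appendix A.}

We recall the standard proof that $f$ minimizes $F$ if and only if it has KKT weights. Let $B$ be the set of $\alpha\in[0,C]^n$ with $\alpha_i=C$ when $y_if(\bx_i)<1$ and $\alpha_i=0$ when $y_if(\bx_i)>1$. The set
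$$S:=\Bigl\{\Bigl(\bw-\sum_i\alpha_iy_i\bx_i,\ -\sum_i\alpha_iy_i\Bigr):\alpha\in B\Bigr\}\subset\R^{d+1}$$
is compact and convex, and KKT weights exist exactly when $0\in S$. Differentiating \eqref{eq:soft} term by term, the one-sided derivative of $F$ at $(\bw,b)$ in a direction $\mathbf u$ is $\max_{\bs\in S}\bs\cdot\mathbf u$. If $0\in S$, all these derivatives are nonnegative, so $f$ minimizes the convex function $F$. If $0\notin S$, let $\bs_0$ be the shortest vector of $S$. By \eqref{eq:shortest} the derivative in the direction $-\bs_0$ is at most $-\|\bs_0\|^2<0$, so $f$ is not a minimizer.

\end{document}
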